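\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\HH}{\overline{\overline{H}}}
\newcommand{\II}{\underline{\underline{I}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Feedback and Compound Channels with Additive Noise:
A Short Proof for Random Codes and, under a Size Condition,
for Deterministic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $M$-ary compound channel with arbitrary additive noise is
studied, with the state known at the receiver. A theorem of Loyka
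and Charalambous asserts that its capacity, with or without
feedback, equals the largest compound inf-information rate, and
that this is $\log M$ minus the compound sup-entropy rate of the
noise. A short proof from first principles is given for the
information-rate formula, the feedback converse, and the capacity
formula for random codes (shared randomness), all for an arbitrary
uncertainty set. The same argument gives the capacity formula for
deterministic codes and average error probability, under a doubly
exponential bound on the effective number of states.

Some such restriction is unavoidable: for deterministic codes and
an arbitrary uncertainty set, the original statement is false. A
binary channel is exhibited whose deterministic-code capacity is
$0$ without feedback and $1/4$ with feedback. It also shows that
the exponent in the size bound cannot be raised.
\end{abstract}

\section{Introduction}

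Feedback can raise the capacity of a channel with memory, since it
lets the transmitter adapt to the past noise. Modulo-additive
channels without an input constraint are an exception: a uniform
input already makes the output uniform. Alajaji \cite{Alajaji}
proved that feedback leaves their capacity unchanged for any single
noise process, ergodic or not, in the information-spectrum
framework of Verd\'u and Han \cite{VH,Han}.

In a compound channel, one encoder has to serve every state in an
uncertainty set. Shrader and Permuter \cite{SP} studied feedback
for compound finite-state channels. Loyka and Charalambous
\cite[Theorem 2]{LC} considered arbitrary additive noise and an
arbitrary uncertainty set, with an informed receiver, and stated
that
\begin{align}
\label{eq.claim}
C_{FB}=C_{NFB}=\sup_{\bX}\II(\bX;\bY)=\log M-\HH .
\end{align}
Here $C_{FB}$ and $C_{NFB}$ are the capacities with and without
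feedback, $\II$ is the compound inf-information rate, and $\HH$ is
the compound sup-entropy rate of the noise. Their proof applies the
general compound capacity formula of \cite{LCgen} twice, and
evaluates the result using inequalities between compound spectral
rates and a chain-rule computation. The general formula rests in
turn on compound versions of the Feinstein and Verd\'u--Han lemmas.
We know of no other proof.

This paper replaces all of these tools by two elementary bounds,
each proved in a few lines. They yield the following.
\begin{itemize}
\item For every uncertainty set, the largest compound
inf-information rate is $\log M-\HH$, with or without feedback, and
no code achieves a higher rate.
\item For every uncertainty set, all of \eqref{eq.claim} holds for
random codes, i.e., when the two ends share the random choice of
the codebook.
\item For deterministic codes and average error probability, all of
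\eqref{eq.claim} holds if the effective number of states at
blocklength $n$ is at most $2^{2^{n\kappa}}$ for some
$\kappa<\log M-\HH$.
\end{itemize}
The last item is narrower than the claim of \cite{LC}, which
concerns deterministic codes and has no size condition. \emph{That
claim is false}, and we give two counterexamples. What fails is the
achievability part of the general formula of \cite{LCgen}. The
evaluation of information rates, which is what the proof in
\cite{LC} adds to that formula, is correct and is recovered here in
full generality.

The techniques are classical. That the output given the message has
the same probabilities as the noise is the key observation of
\cite{Alajaji,LC}. Our converse is the threshold argument of
\cite{VH} with a uniform reference distribution on the output (see
also \cite{PPV}). Achievability is Shannon's random coding
\cite{Shannon}, followed by an exponential-moment selection of the
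kind used for arbitrarily varying channels \cite{Ahlswede,CN}. The
closest coding results are those of Cheraghchi \cite{Cheraghchi}
and of Bauwens and Zimand \cite{BZ}, who construct code ensembles
for general additive noise without feedback; \cite{BZ} also gives
lower bounds on the shared randomness needed against adversarial
noise. Our contribution is the short route to \eqref{eq.claim}, the
size condition, and the counterexamples.

Section II fixes the model. Section III constructs codes without
feedback, and Section IV proves the converse and the main theorem.
Section V checks the size condition for standard classes of
channels, and Section VI contains the counterexamples. The main
proof does not use these last two sections.

\section{Channel Model}

Let $\sA=\mathbb{Z}_M$, and let $\sS$ be any nonempty set of
states. In state $s$ the channel is
\begin{align}
\label{eq.model}
y_k=g_{sk}(x^k)+\xi_k,\qquad k=1,\dots,n,
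\end{align}
where $g_s:x^n\mapsto(g_{s1}(x^1),\dots,g_{sn}(x^n))$ is a
bijection of $\sA^n$. The noise $\Xi^n$ has an arbitrary
distribution $q_s$ on $\sA^n$ and is independent of the message. As
in \cite{LC}, the distributions for different blocklengths need not
be related, and the input is unconstrained.

A \emph{deterministic code} with $N$ messages consists of an
encoder $x_k=f_k(w,y^{k-1})$, which does not depend on $s$, and
decoders $d_s:\sA^n\to\{1,\dots,N\}$. Without feedback,
$x_k=f_k(w)$. The error probability is
$\varepsilon_s=\Pr\{d_s(Y^n)\ne W\}$, with $W$ uniform. A
\emph{random code} is a deterministic code drawn from a
distribution that does not depend on $s$, independently of the
message and noise; its $\varepsilon_s$ is averaged over the draw. A
rate $R$ is achievable if some sequence of codes has
$\liminf_n n^{-1}\log N\ge R$ and $\sup_s\varepsilon_s\to0$. The
suprema of achievable rates are $C_{FB}$, $C_{NFB}$ for
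deterministic codes and $C^r_{FB}$, $C^r_{NFB}$ for random codes.
All four lie in $[0,C^r_{FB}]$.

For a message $W$ with any state-independent distribution, and any
encoder, put
\begin{align}
h_{sn}=-\frac1n\log q_s(\Xi^n),\qquad
Z_{sn}=\frac1n\log\frac{p_s(Y^n|W)}{p_s(Y^n)} .
\end{align}
The quantities in \eqref{eq.claim} are
\begin{align}
\HH&=\inf\Big\{a:\ \lim_{n\to\infty}\sup_s
\Pr\{h_{sn}\ge a\}=0\Big\},\\
\II(\bW;\bY)&=\sup\Big\{R:\ \lim_{n\to\infty}\sup_s
\Pr\{Z_{sn}\le R\}=0\Big\},
\end{align}
and $\II(\bX;\bY)$ is the special case $W=X^n$ without feedback. We
write
\[
C_0=\log M-\HH .
\]
If $V$ has distribution $p$ on $\sA^n$, summing over at most $M^n$
points gives
\begin{align}
\label{eq.small}
\Pr\{-n^{-1}\log p(V)\ge\log M+\gamma\}\le2^{-n\gamma},
\qquad\gamma>0 .
\end{align}
In particular, $C_0\ge0$.

\textit{Notations}: Logarithms are to base 2, and
$x^k=(x_1,\dots,x_k)$. Boldface letters denote sequences indexed by
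the blocklength, $\bF$ being a sequence of encoders. Dependence on
$n$ is usually suppressed.

\section{Capacity without Feedback}

For any $a>\HH$ there are sets $T_s\subseteq\sA^n$ such that
\begin{align}
\label{eq.typ}
\sup_s|T_s|\le2^{na}\ \text{for all large } n,\qquad
\sup_s\Pr\{\Xi^n\notin T_s\}\to0 ,
\end{align}
for instance $T_s=\{\xi^n:q_s(\xi^n)>2^{-na}\}$. Our decoder uses
the state only through the pair $(g_s,T_s)$. The \emph{effective
number of states} $K_n$ is the number of distinct such pairs. It is
finite whatever $\sS$ is.

\begin{lemma}
\label{lem.ach}
Fix $n$ and $N$. Suppose that $|T_s|\le L$ and
$\Pr\{\Xi^n\notin T_s\}\le\eta$ for all $s$, and let
$\delta=NL/M^n$. Without feedback, there is a random code with $N$
messages and $\sup_s\varepsilon_s\le\eta+\delta$, and a
deterministic one with
\begin{align}
\label{eq.det}
\sup_s\varepsilon_s\le\eta+2\delta+\frac{\log(K_nM^n)}{N}.
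\end{align}
\end{lemma}

\begin{proof}
Draw codewords $c_1,\dots,c_N$ independently and uniformly from
$\sA^n$. Decode to the \emph{smallest} $j$ with
$y^n\in g_s(c_j)+T_s$, or to $1$ if there is none.

Fix $s$ and $\xi^n\in T_s$, and let $B_w$ be the indicator that
message $w$ is decoded wrongly under this noise. The index $w$
passes the decoder's test, so $B_w=1$ exactly when
\[
g_s(c_w)+\xi^n\in\bigcup_{j<w}\big(g_s(c_j)+T_s\big).
\]
Thus $B_w$ is a function of $c_1,\dots,c_w$. The left side is
uniform and independent of the union, which has at most $NL$
points. Hence
\begin{align}
\label{eq.cond}
\E[B_w\mid c_1,\dots,c_{w-1}]\le\delta ,
\end{align}
and the bound for random codes follows.

Let $B=\sum_wB_w$. Since $2^{B_w}=1+B_w$, applying \eqref{eq.cond}
for $w=N,\dots,1$ gives $\E\,2^B\le(1+\delta)^N\le2^{2N\delta}$.
Apart from the codebook, $B$ depends only on the triple
$(g_s,T_s,\xi^n)$, and there are at most $K_nM^n$ triples. For some
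codebook, the sum of $2^B$ over all triples is therefore at most
$K_nM^n2^{2N\delta}$. For this codebook,
$B\le2N\delta+\log(K_nM^n)$ for every $s$ and every
$\xi^n\in T_s$. Divide by $N$ and average over the noise to obtain
\eqref{eq.det}.
\end{proof}

The last term of \eqref{eq.det} leads to the size condition.

\begin{defn}
\label{def.mod}
The uncertainty set is \emph{moderate} if there is $\kappa<C_0$
such that, for every $a>\HH$, sets satisfying \eqref{eq.typ} can be
chosen with $\log K_n\le2^{n\kappa}$ for all large $n$.
\end{defn}

\section{Capacity with Feedback}

Fix a state, an encoder and a message $w$. The output $y^n$
determines the inputs $x_k=f_k(w,y^{k-1})$, and hence the noise
$\xi_k=y_k-g_{sk}(x^k)$. So different noise sequences produce
different outputs, and
\begin{align}
\label{eq.key}
p_s(Y^n|W)=q_s(\Xi^n).
\end{align}

\begin{lemma}
\label{lem.conv}
Every code with $N$ messages, deterministic or random, with or
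without feedback, satisfies, for all $s$ and $a$,
\begin{align}
\label{eq.conv}
\Pr\{h_{sn}\ge a\}\le\varepsilon_s+M^n2^{-na}/N .
\end{align}
\end{lemma}

\begin{proof}
A deterministic code decodes exactly $M^n$ pairs $(w,y^n)$
correctly, one for each $y^n$. By \eqref{eq.key}, a pair on which
$h_{sn}\ge a$ has probability at most $2^{-na}/N$. This proves
\eqref{eq.conv}. For a random code, average over the draw.
\end{proof}

The main result now follows.

\begin{thm}
\label{thm.main}
Consider the channel \eqref{eq.model}, with the state known at the
receiver and under average error probability.
\begin{enumerate}
\item[(a)] For every uncertainty set,
\[
C_{NFB}\le C_{FB}\le C^r_{FB}=C^r_{NFB}=\log M-\HH .
\]
\item[(b)] If the uncertainty set is moderate, or if $C_0=0$, then
also
\[
C_{FB}=C_{NFB}=\log M-\HH .
\]
\item[(c)] For every uncertainty set,
\[
\sup_{\bW,\bF}\II(\bW;\bY)=\sup_{\bX}\II(\bX;\bY)=\log M-\HH ,
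\]
and the uniform input without feedback attains both suprema.
\end{enumerate}
\end{thm}

\begin{proof}
Let $R$ be achievable by random codes with feedback. For any
$a>\log M-R$, the right side of \eqref{eq.conv} tends to zero
uniformly in $s$, so $\HH\le a$. Hence $R\le C_0$, that is,
$C^r_{FB}\le C_0$. This settles (a) and (b) when $C_0=0$.

Otherwise take $0<R<C_0$ and $\HH<a<\log M-R$. Apply Lemma
\ref{lem.ach} with $N=\lceil2^{nR}\rceil$, $L=2^{na}$ and the sets
in \eqref{eq.typ}. Both $\eta$ and $\delta$ tend to zero, so
$C^r_{NFB}\ge C_0$, proving (a). For a moderate set, take also
$R>\kappa$ and use the sets of Definition \ref{def.mod}. The last
term of \eqref{eq.det} then tends to zero as well, proving (b).

For (c), \eqref{eq.key} gives
$Z_{sn}=-n^{-1}\log p_s(Y^n)-h_{sn}$. A uniform input makes $Y^n$
uniform, so $Z_{sn}=\log M-h_{sn}$ and $\II(\bX;\bY)=C_0$. For any
message distribution and encoder, \eqref{eq.small} applied to $Y^n$
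gives
\[
\Pr\{h_{sn}\ge\log M-R+\gamma\}\le\Pr\{Z_{sn}\le R\}+2^{-n\gamma}.
\]
If $R<\II(\bW;\bY)$, the right side tends to zero uniformly in $s$,
so $R\le C_0+\gamma$ for every $\gamma>0$. Thus
$\II(\bW;\bY)\le C_0$.
\end{proof}

\begin{remark}
Parts (a) and (b) do not use (c) or any information density. The
proof in \cite{LC} consists of (c) together with the general
formula of \cite{LCgen}, which is used to identify the two suprema
with $C_{FB}$ and $C_{NFB}$.
\end{remark}

\section{Impact of the Size of the Uncertainty Set}

A finite uncertainty set is moderate whenever $C_0>0$, since
$K_n\le|\sS|$. Theorem \ref{thm.main}(b) thus covers all finite
sets, and in particular the theorem of \cite{Alajaji}. It also
covers large classes of infinite sets.

\begin{prop}
\label{prop.mod}
Let $C_0>0$, and suppose that the number $G_n$ of distinct maps
$g_s$ at blocklength $n$ satisfies $\log G_n\le2^{o(n)}$. The
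uncertainty set is moderate in each of the following cases:
\begin{enumerate}
\item[(i)] $\HH<\frac12\log M$, the noise being otherwise
arbitrary;
\item[(ii)] there are $\tau_n\to0$ and sets $\mathcal{Q}_n$ of
distributions, with $\log|\mathcal{Q}_n|\le2^{o(n)}$, such that
each $q_s$ is within total variation distance $\tau_n$ of a member
of $\mathcal{Q}_n$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Choose $\HH<a_0<\kappa<C_0$. Given $a>\HH$, take sets
satisfying \eqref{eq.typ} for $\min\{a,a_0\}$. Each has at most
$2^{na_0}$ points, so for large $n$,
\[
\log K_n\le\log G_n+2^{na_0}\log(M^n+1)\le2^{n\kappa}.
\]
(ii) Start from any sets satisfying \eqref{eq.typ}. Group the
states by a nearest member of $\mathcal{Q}_n$, and give all states
in a group the set $T_s$ of one of them. The probability in
\eqref{eq.typ} grows by at most $2\tau_n$, and now
$K_n\le G_n|\mathcal{Q}_n|$. Any $\kappa\in(0,C_0)$ will do.
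\end{proof}

The intersymbol interference model of \cite{LC},
$g_{sk}(x^k)=\sum_{i=0}^{l_s}x_{k-i}$, has $G_n\le n$. Case (ii)
includes every family of Markov noises with a common order bound
$r=o(n)$ and arbitrary time-varying transitions. Indeed, replacing
each conditional distribution by a nearest one with entries in
$n^{-2}\mathbb{Z}$ moves $q_s$ by at most $M/n$ and leaves at most
$(n^2+1)^{nM^{r+1}}$ distributions. Mixtures of two such noises are
handled by rounding the weight too. Hence \eqref{eq.claim} holds
for deterministic codes in Examples 1--3 of \cite[Section VI]{LC},
and in Example 4 there when its components are taken from those
three.

\section{Examples}

We now show that \eqref{eq.claim} can fail for deterministic codes
when the uncertainty set is unrestricted. Both examples are binary.

\subsection{Example 1: Feedback Increases the Capacity}

Let every $g_s$ be the identity. For $n\ge2$ put
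\[
\ell=\lfloor n/2\rfloor,\qquad L=2^{\lfloor\ell/2\rfloor+1},
\]
so that $L\le2^\ell$ and $L^2\ge2^{\ell+1}$. A state specifies, for
each $n$, a nonempty list of at most $L$ words in $\{0,1\}^\ell$,
with repetitions allowed; $\sS$ consists of all such choices. The
noise is $\Xi^n=(U,V)$, where $U$ is uniform on $\{0,1\}^{n-\ell}$
and $V$ is an independent, uniformly chosen entry of the list. Each
possible noise sequence has probability at least $2^{\ell-n}/L$,
with equality for a list of $L$ distinct words. Hence $\HH=3/4$ and
$C_0=1/4$.

\begin{prop}
For this channel, $C_{NFB}=0$ and $C_{FB}=1/4$.
\end{prop}

The proof adapts the symmetrization argument for arbitrarily
varying channels \cite{BBT,CN}, and the use of feedback to create
common randomness \cite{AD}. The feedback code is the standard
ensemble obtained by multiplication in a finite field (see, e.g.,
\cite{Cheraghchi}).

\begin{proof}
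Take a deterministic code without feedback and with $N\ge2$. If
$N\ge L$, choose a list of $L$ distinct words. Lemma \ref{lem.conv}
with $2^{-na}=2^{\ell-n}/L$ gives
$\varepsilon_s\ge1-2^\ell/(NL)\ge1/2$.

If $N<L$, choose the list $v_1,\dots,v_N$, where $v_w$ consists of
the last $\ell$ symbols of codeword $w$. Then
$Y^n=(U',v_W+v_{W'})$, where $W'$ is an independent copy of $W$,
and $U'$ is uniform and independent of $(W,W')$. So $(W,Y^n)$ and
$(W',Y^n)$ have the same distribution, and
\[
2(1-\varepsilon_s)=\Pr\{d_s(Y^n)=W\}+\Pr\{d_s(Y^n)=W'\}
\le1+\Pr\{W=W'\}\le\tfrac32 .
\]
In both cases $\sup_s\varepsilon_s\ge1/4$. Therefore $C_{NFB}=0$.

With feedback, let $0<R<1/4$, $N=\lceil2^{nR}\rceil$ and $n$ be
large. Identify $\{0,1\}^\ell$ with the additive group of
$\mathbb{F}_{2^\ell}$, and fix distinct field elements
$u_1,\dots,u_N$. To send $w$, transmit $n-\ell$ zeros, let $\alpha$
be the first $\ell$ outputs, and then transmit $\alpha u_w$. This
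encoder is deterministic, and $\alpha$ is uniform and independent
of $V$. The receiver sees $\alpha$ and $\alpha u_w+V$, and looks
for an index $j$ such that $\alpha u_w+V-\alpha u_j$ is on the
list. The index $w$ qualifies. For $j\ne w$, the tested word
$\alpha(u_w-u_j)+V$ is uniform. Hence
$\sup_s\varepsilon_s\le NL2^{-\ell}\to0$, and $C_{FB}\ge1/4$.
Theorem \ref{thm.main}(a) gives equality.
\end{proof}

Taking $T_s$ to be the support of $q_s$ gives
$\log K_n\le\ell L=2^{nC_0+o(n)}$. This channel therefore meets the
bound of Definition \ref{def.mod} for every $\kappa>C_0$, so the
threshold $C_0$ there cannot be replaced by a larger number.

\subsection{Example 2: Independent Noise and Countably Many States}

In Example 1 the noise distribution changes with the blocklength.
The capacity formula can fail without this freedom. Let the noise
be i.i.d.\ $\mathsf{Ber}(p)$ in every state, with $0<p<1/2$. Then
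$C_0=1-h(p)>0$, where $h$ is the binary entropy function. A state
is any $\{0,1\}$-valued function $s$ on finite binary strings that
vanishes on all but finitely many of them, and
\[
g_{sk}(x^k)=x_k+s(x^{k-1}).
\]
These maps are causal and invertible, and $\sS$ is countable.

\begin{prop}
For this channel, $C_{NFB}=0$.
\end{prop}

The state will predict each code symbol from the preceding ones, as
a delayed adversary does against a deterministic code in
\cite{DJLS}.

\begin{proof}
Take a codebook with $N\ge2$. For each proper prefix $u$ of a
codeword, including the empty one, let $s(u)$ be a symbol that
follows $u$ in some codeword. Put $s=0$ elsewhere, and let $\sZ$ be
the image of the codebook under $g_s$. Continuing a codeword prefix
by the rule $x_k=s(x^{k-1})$ yields a codeword. So $\sZ$ is closed
under replacing a suffix by zeros.

If $|\sZ|=1$, then $\varepsilon_s\ge1/2$. Otherwise every $z\in\sZ$
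has a neighbor in $\sZ$ at Hamming distance one: for $z\ne0$,
change its last $1$ to $0$; for $z=0$, keep only the first $1$ of a
nonzero member. With probability $p$, the noise flips the position
where $z$ and this neighbor differ, and the neighbor is then
strictly more likely than $z$. The maximum-likelihood decoder,
which minimizes $\varepsilon_s$, thus has $\varepsilon_s\ge p$.
\end{proof}

\begin{remark}
By Theorem \ref{thm.main}(c), both examples have
$C_{NFB}<\sup_{\bX}\II(\bX;\bY)$. They therefore also contradict,
for deterministic codes, the general formula
\cite[Theorem 1]{LCgen} and the compound Feinstein lemma
\cite[Lemma 3]{LCgen}. They remain counterexamples under maximal
error probability, since that criterion is stricter and the error
bound for the feedback code in Example 1 holds for each message.
\end{remark}

\section{Conclusion}

For compound additive-noise channels with an informed receiver, one
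counting bound and one random-coding bound show that the
random-code capacity is $\log M-\HH$, with or without feedback and
for any uncertainty set. Deterministic codes attain the same value
under average error probability when the set is moderate. For
larger sets they may fail to do so, and feedback can then help by
supplying common randomness.

\end{document}
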